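# A Short Proof of the Global Bahadur Representation for Nonparametric Censored Regression Quantiles, with Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Linton and Xia (2011) gave a Bahadur representation, uniform over the design points, for a local polynomial quantile estimator with estimated censoring weights. We prove a corrected form of it from the subgradient inequality and Bernstein's inequality. We assume smooth conditional distributions, a design density bounded above and below on a convex support, and an at-risk probability that is bounded below while censoring can occur. The original almost sure rate is obtained under bandwidth conditions weaker than those used in the original proof. An example shows that the conditions printed with the original statement do not suffice.

*Key words:* Bahadur representation; Censored data; Convexity; Local Kaplan–Meier estimator; Quantile regression.

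## 1 Introduction

Regression quantiles (Koenker and Bassett, 1978) are widely used for censored responses. When neither the quantile function nor the censoring law has a parametric form, one can fit a local polynomial as in Chaudhuri (1991), weight the uncensored observations as in Bang and Tsiatis (2002), and obtain the weights from a local Kaplan–Meier estimator. Kong, Linton and Xia (2011), henceforth KLX, expanded this estimator uniformly over the design points. Their Theorem 4.3 gives a weighted score, a correction for the estimated weights, and a remainder of order $(\log n/n\delta^p)^{3/4}$, where $\delta$ is the bandwidth and $p$ the number of covariates. The work was published as Kong, Linton and Xia (2013), but our numbering and comments refer only to the working paper. Kong and Xia (2017) treated another weighting scheme.

The proof in KLX describes the minimizer through the observations it interpolates, and takes union bounds over these subsets, first for a rate and then for the expansion. It imports a representation of the local Kaplan–Meier estimator from González-Manteiga and Cadarso-Suárez (1994). It then applies the U-process inequality of Arcones (1995) to a class of kernels shown to be Euclidean.

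Convexity is known to shorten such arguments; see Pollard (1991) and Hjort and Pollard (1993). Closest to our use of it is Niemiro (1992), who derived strong representations of parametric M-estimators from monotone subgradients on a net. For uncensored local polynomial quantiles, Guerre and Sabbah (2012) and Lee, Song and Whang (2015) rely on entropy bounds and a maximal inequality. Major and Rejtő (1988) analyzed the quadratic term of the product-limit estimator as a degenerate double sum. Ausset, Clémençon and Portier (2019) used U-processes to linearize averages with local Kaplan–Meier weights.

Our proof needs no preliminary rate, no entropy bound and no imported representation. It rests on two observations. First, the subgradient at one well-chosen point locates the minimizer, in the manner of Minty (1962), and this point can be taken from a fixed lattice. Second, both the Kaplan–Meier expansion and the correction term follow from one bound for double sums. We prove that bound by the familiar splitting into martingales (Hall, 1984; Houdré and Reynaud-Bouret, 2003).

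The theorem of KLX cannot be proved word for word, because it is false under its printed hypotheses (Section 5.2). Our version differs in three respects.

1. We state a tail condition, [A4] below, that the original proof uses tacitly.
2. The correction term uses the expected Gram matrix of the local polynomial weights. It is then valid up to the boundary of a convex support if the kernel is positive at the origin. The limiting matrix used by KLX is covered at interior points, at the price of a design bias.
3. We bound the remainder for all bandwidths admitted by KLX. We obtain their rate on a range that includes the one their proof requires.

## 2 The model and estimation method

Let $(Y_i^*,X_i,C_i)$, $1\le i\le n$, be i.i.d., with $X_i\in R^p$ and
$$Y_i^*=Q(X_i)+\varepsilon_i,\qquad \Pr(\varepsilon_i\le 0\mid X_i)=\tau\in(0,1). \tag{1}$$
We observe $\zeta_i=(X_i,Y_i,d_i)$, where $Y_i=\min(Y_i^*,C_i)$ and $d_i=I\{Y_i^*\le C_i\}$. Let $F_0(\cdot|u)$ be the distribution function of $Y^*$ given $X=u$, and put
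$$G(t|u)=\Pr(C\ge t\mid X=u),\qquad H(t|u)=\Pr(Y\ge t\mid X=u),\qquad \Lambda=-\log G.$$

For a multi-index $\alpha$, let $[\alpha]=\sum_l\alpha_l$. Let $A=\{\alpha:[\alpha]<s_2\}$, where $s_2$ is the smoothness of $Q$, and let $A_1=\{\alpha:[\alpha]\le\kappa_1\}$ for an integer $\kappa_1\ge0$. For $v\in R^p$, write $v(A)=(v^\alpha)_{\alpha\in A}$, with the constant first. There are two bandwidths, $\delta=\delta_n$ and $h=h_n$. Set
$$z_x(u)=\Big(\frac{u-x}{\delta}\Big)(A),\qquad c_n(x)=\Big(\frac{\delta^{[\alpha]}D^\alpha Q(x)}{\alpha!}\Big)_{\alpha\in A},\qquad Q_n(u,x)=z_x(u)^\top c_n(x).$$

Given a kernel $\tilde K$, let $\tilde z_u(x)=((x-u)/h)(A_1)$ and $B_u(x)=h^{-p}\tilde K((x-u)/h)\,\tilde z_u(x)$. With $e_1=(1,0,\dots,0)^\top$, the local polynomial weights are
$$\hat\ell_u(x)=e_1^\top\hat\Omega(u)^{-1}B_u(x),\qquad \hat\Omega(u)=\frac1n\sum_{k=1}^nB_u(X_k)\tilde z_u(X_k)^\top. \tag{2}$$
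They may be negative. The local Kaplan–Meier estimator is
$$\hat G_n(t|u)=\prod_{k:\,Y_k\le t,\ d_k=0}\Big\{1-\frac{\hat\ell_u(X_k)}{\sum_l I\{Y_l\ge Y_k\}\hat\ell_u(X_l)}\Big\}. \tag{3}$$

Put $w_i=d_i/G(Y_i|X_i)$ and $\hat w_i=d_i/\hat G_n(Y_i|X_i)$. Let $S_n(X_j)=\{i\ne j:|X_i-X_j|\le\delta\}$, where $|\cdot|$ is the sup norm, and let $N_n(X_j)$ be its cardinality. With $\rho_\tau(t)=|t|+(2\tau-1)t$, the estimator is any
$$\hat c_n(X_j)\in\arg\min_c\sum_{i\in S_n(X_j)}\hat w_i\,\rho_\tau\{Y_i-z_{X_j}(X_i)^\top c\}. \tag{4}$$
Where (2)–(4) are undefined, give them arbitrary values. The proofs show that this event is negligible.

## 3 Notations and Assumptions

Let $H_s(D)$ be the Hölder space of order $s$ on $D$. Its members have bounded derivatives up to order $l=\lceil s\rceil-1$, and those of order $l$ are Hölder with exponent $s-l$. Define
$$\gamma=\frac{\log n}{n\delta^p},\qquad \eta=\frac{\log n}{nh^p},\qquad a=\gamma^{1/2}+\delta^{s_2}+h^s,\qquad r=\eta^{1/2}+h^s, \tag{5}$$
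with $s$ as in [A5]. Our conditions are as follows.

[A1] The support $D$ of $X$ is compact and convex. On $D$, the density $f$ of $X$ lies between two positive constants.

[A2] $Q\in H_{s_2}(D)$ for some $s_2>0$.

[A3] The conditional density $f_\varepsilon(t|u)$ of $\varepsilon$ is Lipschitz in $t$ near zero, uniformly in $u\in D$, and $f_\varepsilon(0|u)$ lies between two positive constants.

[A4] $C$ is nonnegative and independent of $Y^*$ given $X$. For some finite $T>0$, $\inf_uH(T|u)>0$ and $\Pr(T\le C<Y^*)=0$.

[A5] On $[0,T)$, $C$ has a conditional density $f_C(t|u)$. The functions $f_C(t|\cdot)$ and $\Pr(Y^*\ge t\mid X=\cdot)$, $0\le t\le T$, form a bounded subset of $H_s(D)$, where $0<s\le\kappa_1+1$.

[A6] $\tilde K$ is a continuous density supported in $[-1,1]^p$.

[A7] $\delta$, $h$ and $\gamma$ tend to zero, and $\eta=O(\gamma^{1/2})$.

By [A4], censored observations lie in $[0,T)$, and $G(Y^*|X)=G(\min(Y^*,T)|X)$ almost surely. Hence $w=d/G(Y|X)$ is bounded. Moreover,
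$$E(w\mid X,Y^*)=1,\qquad \Pr(Y\in dt,\,d=0\mid X=u)=f_1(t|u)\,dt=H(t|u)\,d\Lambda(t|u), \tag{6}$$
where $0\le t<T$ and $f_1(t|u)=f_C(t|u)\Pr(Y^*\ge t\mid X=u)$.

**Remark.** Conditions [A1]–[A3], [A5] and [A6] are those of KLX, read as uniform in the covariate and without the parts we do not need. Since $\gamma/\eta^2=nh^{2p}/(\delta^p\log n)$, the last part of [A7] follows from their [A8].

Condition [A4] supplies two facts that KLX use but that their [A4] does not imply. One is the first identity in (6), without which (4) need not be consistent. The other is that $1/H$ is bounded where censoring occurs, which makes the function $\xi$ below bounded. It holds, for example, if the response is truncated at a fixed $T$ with $\inf_uH(T|u)>0$.

Call $x$ *interior* if $\{u:|u-x|\le\delta+h\}\subset D$. Let $D_n=D$ if $\tilde K(0)>0$, and otherwise let $D_n$ be the set of interior points. Maxima over $j$ run over $X_j\in D_n$, hence over the whole sample when $\tilde K(0)>0$. Put
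$$\Omega(u)=E\hat\Omega(u),\qquad \ell_u=e_1^\top\Omega(u)^{-1}B_u,\qquad \Sigma(A_1)=\int\tilde K(v)\,v(A_1)v(A_1)^\top dv,$$
$$\Sigma_n(x)=E\big[f_\varepsilon(0|X)z_x(X)z_x(X)^\top\,\big|\,|X-x|\le\delta\big].$$

We write $Z_n=O^*(b_n)$ if for every $\nu>0$ there is an $M$ with $\Pr(|Z_n|>Mb_n)\le Mn^{-\nu}$. If $Z_n$ depends on indices or parameters, $M$ must not depend on them. This is a variant of the stochastic domination notation of Erdős, Knowles and Yau (2013). Such bounds can be added, multiplied, and maximized over polynomially many indices. By the Borel–Cantelli lemma, **$Z_n=O^*(b_n)$ implies $Z_n=O(b_n)$ almost surely.**

## 4 Convergence rate and asymptotic representation

Define
$$\xi(\zeta_k;t,u)=\frac{I\{Y_k\le t,\ d_k=0\}}{H(Y_k|u)}-\int_0^TI\{v\le\min(Y_k,t)\}\frac{d\Lambda(v|u)}{H(v|u)}. \tag{7}$$
Let $q_{t,u}$ be the Taylor polynomial at $u$, of order $\lceil s\rceil-1$, of $x\mapsto E[\xi(\zeta;t,u)\mid X=x]$. By (6), $q_{t,u}(u)=0$. Put $\xi^\circ(\zeta_k;t,u)=\xi(\zeta_k;t,u)-q_{t,u}(X_k)$.

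We begin with the weights, which are needed only at the data points.

**Lemma 4.1** *Under [A1] and [A4]–[A7], uniformly over the uncensored $i$ with $X_i$ within $\delta$ of $D_n$,*
$$\frac{\hat w_i}{w_i}-1=\frac1n\sum_{k=1}^n\ell_{X_i}(X_k)\,\xi^\circ(\zeta_k;Y_i,X_i)+O^*(r^2)=O^*(r). \tag{8}$$

The rate of convergence comes together with a representation that retains the estimated weights. Write $\psi_{ij}=z_{X_j}(X_i)\,[\tau-I\{Y_i\le Q_n(X_i,X_j)\}]$.

**Theorem 4.2** *Under [A1]–[A7], $\max_j|\hat c_n(X_j)-c_n(X_j)|=O^*(a)$, and*
$$\max_j\Big|\hat c_n(X_j)-c_n(X_j)-\frac{\Sigma_n^{-1}(X_j)}{N_n(X_j)}\sum_{i\in S_n(X_j)}\hat w_i\psi_{ij}\Big|=O^*\big((\gamma a)^{1/2}+a^2+ar\big). \tag{9}$$

For the main result, let
$$\tilde Q(x,\zeta_k)=\int_{u\in D,\,|u-x|\le\delta}z_x(u)\,\ell_u(X_k)\Big\{\int[I\{t\le Q_n(u,x)\}-\tau]\,\xi(\zeta_k;t,u)\,F_0(dt|u)\Big\}f(u)\,du. \tag{10}$$

**Theorem 4.3** *Under [A1]–[A7],*
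$$\hat c_n(X_j)-c_n(X_j)=\frac{\Sigma_n^{-1}(X_j)}{N_n(X_j)}\Big\{\sum_{i\in S_n(X_j)}\frac{d_i}{G(Y_i|X_i)}\psi_{ij}-\sum_{k=1}^n\tilde Q(X_j,\zeta_k)\Big\}+R_n(X_j), \tag{11}$$
*where*
$$\max_j|R_n(X_j)|=O^*\big((\gamma a)^{1/2}+a^2+ha+\eta\big). \tag{12}$$
*In particular, suppose that*
$$\delta\propto n^{-\kappa},\quad \frac1{2s_2+p}\le\kappa<\frac1p,\qquad h^s+h^2=O(\gamma^{1/2}),\qquad \eta=O(\gamma^{3/4}). \tag{13}$$
*Then, almost surely,*
$$\max_j|R_n(X_j)|=O\big(n^{-3(1-\kappa p)/4}(\log n)^{3/4}\big). \tag{14}$$
*The correction term may be varied in either of two ways.*

*(i) If $\xi^\circ$ replaces $\xi$ in (10), then $ha$ can be deleted from (12) and $h^2$ from (13).*

*(ii) Suppose $f\in H_{s_1}(D)$ with $s_1\ge1$. For interior $X_j$, the matrix $\Omega(u)$ in $\ell_u$ can be replaced by $f(u)\Sigma(A_1)$ if $h^{1+\min(\kappa_1,s_1)}$ is added to (12).*

**Remark.** In (ii) the density cancels from (10). What remains is the term $\tilde Q(\zeta_j,\zeta_k)\Sigma^{-1}(A_1)e_1$ of KLX, with the kernel factor and range of integration implied by their Lemma 6.2. The added error is the design bias of the limiting weights, which for $\kappa_1=1$ and symmetric $\tilde K$ is the familiar Nadaraya–Watson bias. Under (13), it does not affect (14) if $\min(\kappa_1,s_1)\ge2$. It is absent if $f$ is constant.

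**Remark.** Condition (13) is weaker than what the proof in KLX uses. Their Theorem 4.3 inherits $\kappa>1/(2s_2+p)$ from their Theorem 4.2. Their Lemma 4.1 takes the bias $h^s$ to be $O(\eta^{1/2})$, and their [A7] includes $h^2=O(\eta^{1/2})$. Their bound for $L_{n2}$, in the proof of their Theorem 4.2, requires $\eta=O(\gamma)$. Together these imply (13), which also permits $h$ of smaller order than $\delta$.

## 5 Applications

### 5.1 Root-$n$ remainders

Under [A1]–[A7] and (13), the bound (14) is $o(\delta n^{-1/2})$ if $\kappa<1/(4+3p)$, and $o(n^{-1/2})$ if $\kappa<1/(3p)$. These are the estimates KLX use for average derivatives and for additive models. Version (i) is convenient here, since it allows $h=\delta$ in every dimension when $s\ge s_2$.

### 5.2 A lower bound for the remainder

The term $\eta$ in (12) cannot in general be reduced by more than its logarithm. Let $X$, $Y^*$ and $C$ be independent, with $X$ uniform on $[0,1]^p$ and $Y^*$ uniform on $[0,1]\cup[2,3]$. Let $C$ be uniform on $[1,2]$ with probability $1/2$, and equal to $3$ otherwise. Take $\tau=1/4$, $\kappa_1=1$, $s_2=21/2$, $\delta=n^{-1/20}$, and a symmetric Lipschitz kernel with $\tilde K(0)=0$.

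**Proposition 5.1** *In this model, let either $p=2$ and $h=n^{-1/5}$, or $p=1$ and $h=n^{-3/10}$. Then, for some $c>0$,*
$$\liminf_n\Pr\{|R_n(X_1)|\ge c/(nh^p)\}>0.$$

In both cases $\gamma^{3/4}=o(1/(nh^p))$, so (14) fails. Since $f$ is constant, the same applies to version (ii). With $s_4=5/4$ in the notation of KLX, the first case satisfies all their printed hypotheses, including their [A7]:
$$nh^{2s_4+p}/\log n\to\infty,\qquad nh^{3p}/\log n\to0,\qquad nh^{p+4}/\log n=O(1).$$
The first two limits may have been interchanged by a misprint. The second case satisfies the hypotheses under that reading.

**Proof.** Put $m=nh^p$, $S=S_n(X_1)$ and $N=N_n(X_1)$. The point $X_1$ is interior with probability tending to one. Theorem 4.2 applies with $T=s=2$, and its remainder is $o(1/m)$. So the first coordinate of $\Sigma_n(X_1)R_n(X_1)$ is $Z+o_P(1/m)$, where $Z$ is the first coordinate of
$$\frac1N\Big\{\sum_{i\in S}(\hat w_i-w_i)\psi_{i1}+\sum_k\tilde Q(X_1,\zeta_k)\Big\}.$$

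Condition on all $(X_k,Y_k^*)$, and let $J=\{k:Y_k^*\ge2\}$. The variables $\sigma_k=1-2d_k$, $k\in J$, are independent fair signs. For $i\notin J$ we have $\hat w_i=w_i=1$. For $i\in J$ the product (3) telescopes, giving
$$w_i=1-\sigma_i,\qquad \hat w_i=\frac{1-\sigma_i}{1-U_i},\qquad U_i=\sum_{k\in J}\beta_{ik}\sigma_k,\qquad \beta_{ik}=\frac{\hat\ell_{X_i}(X_k)}{\sum_{l\in J}\hat\ell_{X_i}(X_l)}.$$
Also, $\xi(\zeta_k;t,u)$ equals $0$ for $t\le1$ and $2\sigma_kI\{k\in J\}$ for $t\ge2$. The correction term is therefore odd in $\sigma$, and
$$Z(\sigma)+Z(-\sigma)=\frac1{2N}\sum_{i\in S\cap J}\frac{U_i^2-\sigma_iU_i}{1-U_i^2}.$$

By [F2] and [F3] of the Appendix, the following hold with probability tending to one: $N$ is of order $n\delta^p$, $\#(S\cap J)\ge N/3$, and each row of $(\beta_{ik})$ has $O(m)$ nonzero entries, all of size $O(1/m)$. The rows sum to one, and $\beta_{ii}=0$.

Conditionally, then, $EU_i^2=\sum_k\beta_{ik}^2$ is of exact order $1/m$, and $EU_i^4\le3(EU_i^2)^2$. By the Paley–Zygmund inequality, $N^{-1}\sum U_i^2\ge c/m$ with probability bounded away from zero. The second moment of $N^{-1}\sum\sigma_iU_i$ is at most $2N^{-2}\sum_{i,k}\beta_{ik}^2=O(1/(Nm))=o(m^{-2})$. Since $\max_i|U_i|=O^*(\eta^{1/2})$, removing the denominators costs $O^*(\eta^{3/2})=o_P(1/m)$. As $Z(\sigma)$ and $Z(-\sigma)$ have the same law, the claim follows. $\blacksquare$

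## 6 Discussion

The proof separates two sources of error. If the smoothing biases are $O(\gamma^{1/2})$, then [A1]–[A7] already give the representation (9) with remainder $\gamma^{3/4}$. The further restrictions in (13) arise only when the estimated weights are linearized. Proposition 5.1 shows that some such restriction is unavoidable. We do not claim that the other terms in (12) are sharp. Nor do we treat the case, excluded by [A4], in which censoring continues while the at-risk probability tends to zero.

## Appendix

Let $P$ be the law of $\zeta$ and $P_n$ the empirical measure, with $Pg=\int g\,dP$. Vectors are treated coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $M$ denote positive constants, and $n$ is large. Throughout, $x\in D_n$, and $u\in D$ lies within $\delta$ of $D_n$. We start with three facts.

[F1] *$\Pr(|X-x|\le\delta)$ is of exact order $\delta^p$. The eigenvalues of $\Sigma_n(x)$ and $\Omega(u)$ lie between two positive constants.*

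Shrink a fixed ball in $D$ towards any point of $D$. This shows that, for small $b$, the part of $D$ within $b$ of that point contains a ball of radius $cb$. The Gram matrix of the monomials over a ball of fixed radius in $[-1,1]^p$ is positive definite, uniformly in the center by compactness. This settles everything except $\Omega(u)$ when $\tilde K(0)=0$. In that case $\Omega(u)\ge c\Sigma(A_1)$ by the definition of $D_n$.

[F2] *(Bernstein's inequality; Freedman, 1975.) If $W_1,\dots,W_n$ are martingale differences bounded by $B$, with conditional variances at most $\sigma^2$, then $\Pr(|\sum W_i|>t)\le2\exp\{-t^2/(2n\sigma^2+2Bt)\}$. Hence*
$$\frac1n\sum_iW_i=O^*\big(\sigma(\log n/n)^{1/2}+B\log n/n\big). \tag{15}$$

For $b\in\{\delta,h\}$, call a function $g(\zeta)$ *$b$-local* if $|g|\le Mb^{-p}$ and $P|g|\le M$. With $\theta_\delta=\gamma$ and $\theta_h=\eta$, (15) gives for such $g$
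$$P_ng=Pg+O^*(\theta_b^{1/2}). \tag{16}$$
One observation contributes only $O(1/(nb^p))$ to $P_ng$. So (16) remains true if one or two observations are held fixed or omitted. By conditioning, we may therefore let the parameters of $g$ depend on one or two sample points, and then maximize over those points.

Next, call functions $\varphi(Y,d)$ *regular* if they are uniformly bounded and their conditional means $\mu_\varphi=E(\varphi\mid X=\cdot)$ are bounded in $H_s(D)$. By [A5], $H(v|\cdot)$ and $f_1(v|\cdot)$ are bounded in $H_s(D)$. Hence, for $0\le v\le T$ and bounded $\omega$, the functions
$$I\{Y\ge v\},\qquad \int_0^T\omega(v)I\{Y\ge v\}\,dv,\qquad (1-d)\,\omega(Y)$$
are regular, and so is $\xi$. For fixed $u$, let $\varphi^\circ$ be $\varphi$ minus the Taylor polynomial of $\mu_\varphi$ at $u$, evaluated at $X$. The map $\varphi\mapsto\varphi^\circ$ is linear.

[F3] *We have $|\hat\ell_u-\ell_u|\le O^*(\eta^{1/2})|B_u|$. For regular $\varphi$,*
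$$P_n(\hat\ell_u\varphi)-\mu_\varphi(u)=P_n(\ell_u\varphi^\circ)+O^*(r^2),\qquad P_n(\ell_u\varphi^\circ)=O^*(r). \tag{17}$$

Indeed, (16) and [F1] give $\hat\Omega(u)^{-1}-\Omega(u)^{-1}=O^*(\eta^{1/2})$. Taylor's theorem and (16) give $P_n(B_u\varphi^\circ)=O^*(r)$. By the definition of the weights,
$$P_n(\hat\ell_uq)=P(\ell_uq)=q(u)\quad\text{for every polynomial $q(X)$ of degree at most }\kappa_1. \tag{18}$$
Thus $P_n(\hat\ell_u\varphi)-\mu_\varphi(u)=e_1^\top\hat\Omega(u)^{-1}P_n(B_u\varphi^\circ)$, and (17) follows.

The following bound for double sums will be used twice.

**Proposition 6.1** *Let $g$ be $b$-local. Suppose that, uniformly in $\zeta$, the function $K(\zeta,\cdot)$ is $h$-local with $PK(\zeta,\cdot)=O(h^s)$. Put $L(\zeta)=P_nK(\zeta,\cdot)$. Then*
$$P_n(gL)=P(gL)+O^*(r^2+\theta_b).$$
*This also holds if one observation $\zeta_j$ is held fixed, whether or not its term is omitted from $P_n(gL)$.*

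**Proof.** The difference is
$$\frac1{n^2}\sum_{i,k}\big\{g(\zeta_i)K(\zeta_i,\zeta_k)-P[gK(\cdot,\zeta_k)]\big\}.$$
If $\zeta_j$ is fixed, the terms with $i=j$ contribute $O^*(r\theta_b+\eta)$, since $L(\zeta_j)=O^*(r)$ and $|L|\le Mh^{-p}$. The terms with $k=i$ or $k=j$ contribute at most $M(nh^p)^{-1}(P_n|g|+P|g|)=O^*(\eta)$. We discard all of these.

The terms with $k<i$ add up to $n^{-1}\sum_i\{g(\zeta_i)L_i(\zeta_i)-P(gL_i)\}$, where $L_i=n^{-1}\sum_{k<i}K(\cdot,\zeta_k)$. By (15), $L_i(\zeta)=O^*(r)$ for each fixed $\zeta$. Given $\nu$, choose $M$ with $\Pr(|L_i(\zeta)|>Mr)\le Mn^{-\nu}$, and replace $L_i$ by $L_iI\{|L_i|\le Mr\}$.

Since $\zeta_i$ is independent of $L_i$, Fubini's theorem shows that this changes each summand by $O(h^{-p}n^{-\nu})$ in absolute mean. By Markov's inequality, the average changes by more than $1/n$ with probability $O(n^{2-\nu})$. The new summands are martingale differences with $B=O(rb^{-p})$ and $\sigma^2=O(r^2b^{-p})$. By (15), their average is $O^*(r\theta_b^{1/2})$. For the terms with $k>i$, reverse the order of the sample. $\blacksquare$

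**Proof of Lemma 4.1.** Condition on $\zeta_i$. Put $u=X_i$ and $t=\min(Y_i,T)$, and suppress $u$ from the notation. We may assume $t\ge0$, since otherwise $\hat w_i=w_i$ and $\xi=0$. Let
$$\chi=I\{Y\le t,\ d=0\},\qquad \hat H(v)=P_n(\hat\ell\,I\{Y\ge v\}),\qquad L(v)=P_n(\ell\,I\{Y\ge v\}^\circ).$$
By (17), simultaneously at all censored $v=Y_k$,
$$\hat H(v)-H(v)=L(v)+O^*(r^2)=O^*(r).$$

The fractions in (3) are $\hat\ell(X_k)/(n\hat H(Y_k))$. Each is $O^*(1/(nh^p))$, and their absolute values have sum $O^*(1)$. Take logarithms, expand $1/\hat H$ about $1/H$, and use [F3] to replace $\hat\ell$ by $\ell$ in the second term. This gives
$$-\log\hat G_n(Y_i|X_i)=P_n\Big\{\frac{\hat\ell\chi}{\hat H(Y)}\Big\}+O^*(\eta)=P_n\Big\{\frac{\hat\ell\chi}{H(Y)}\Big\}-P_n\Big\{\frac{\ell\chi}{H(Y)^2}L(Y)\Big\}+O^*(r^2). \tag{19}$$
Let $\varphi_1=\chi/H(Y)$. By (6) and (17), the first term on the right is $\Lambda(t)+P_n(\ell\varphi_1^\circ)+O^*(r^2)$.

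By Proposition 6.1 with $b=h$, the second term equals, up to $O^*(r^2)$,
$$\int_0^t\frac{P[\ell f_1(v|X)]}{H(v)^2}L(v)\,dv=\int_0^t\Big\{\frac{\Lambda'(v)}{H(v)}+O(h^s)\Big\}L(v)\,dv.$$
Here we used (18) and (6), and the $O(h^s)$ term is nonrandom. For bounded nonrandom $\omega$, we have $\int_0^t\omega L\,dv=P_n(\ell\varphi^\circ)$ with $\varphi=\int_0^t\omega(v)I\{Y\ge v\}dv$, and this is $O^*(r)$ by (17). So the second term is $P_n(\ell\varphi_2^\circ)+O^*(r^2)$, where $\varphi_2=\int_0^tI\{Y\ge v\}\,d\Lambda(v)/H(v)$.

Now $\varphi_1-\varphi_2=\xi$ and $\Lambda(t)=-\log G(Y_i|X_i)$. Hence (19) reads $\log(\hat w_i/w_i)=P_n(\ell\xi^\circ)+O^*(r^2)$. Since $P_n(\ell\xi^\circ)=O^*(r)$, exponentiating gives (8). $\blacksquare$

**Proof of Theorem 4.2.** It suffices to treat one $j$. We apply [F2] and Proposition 6.1 conditionally on $\zeta_j$. Put $x=X_j$ and suppress it from the notation. Let $\pi=\Pr(|X-x|\le\delta)$ and $z=z_x(X)I\{|X-x|\le\delta\}$. By (16), $N_n/(n\pi)=1+O^*(\gamma^{1/2})$. Define
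$$\Phi(y)=\frac1{2N_n}\sum_{i\in S_n}\hat w_i\,\rho_\tau\{Y_i-z_i^\top(c_n+y)\},\qquad \Psi(y)=\frac1{N_n}\sum_{i\in S_n}\hat w_iz_i\big[I\{Y_i\le z_i^\top(c_n+y)\}-\tau\big].$$
By Lemma 4.1, the weights are nonnegative outside an event of probability $O(n^{-\nu})$, for every $\nu$. Then $\Phi$ is convex, piecewise linear and nonnegative. It attains its minimum at $\hat y=\hat c_n-c_n$, and $\Psi(y)$ is a subgradient at $y$.

*Step 1: the score at zero.* The function $g=\pi^{-1}wz[\tau-I\{Y\le z^\top c_n\}]$ is $\delta$-local. By (6), [A2] and [A3], $Pg=O(\delta^{s_2})$, so $P_ng=O^*(a)$.

For a kernel $K$, put $\bar K(\zeta')=\int g(\zeta)K(\zeta,\zeta')\,dP(\zeta)$. We set all kernels to zero when $|X-x|>\delta$. If $|K(\zeta,\zeta')|\le Mh^{-p}I\{|X-X'|\le h\}$, then $|\bar K|\le M\sup|g|$ and $P|\bar K|\le MP|g|$. Thus $\bar K$ is $\delta$-local, and
$$P_n\bar K=O^*\Big(\gamma^{1/2}+\sup_\zeta|PK(\zeta,\cdot)|\Big). \tag{20}$$

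Take $K^\circ(\zeta,\zeta')=\ell_X(X')\xi^\circ(\zeta';Y,X)$, for which $PK^\circ(\zeta,\cdot)=O(h^s)$. Let $L(\zeta)=P_nK^\circ(\zeta,\cdot)$, so that $P(gL)=P_n\bar K^\circ$. Lemma 4.1 and Proposition 6.1 with $b=\delta$ give
$$-\frac{N_n}{n\pi}\Psi(0)=P_ng+P_n(gL)+O^*(r^2)=P_ng+P_n\bar K^\circ+O^*(a^2+\eta), \tag{21}$$
where the term $i=j$ is omitted from $P_ng$ and $P_n(gL)$. By (20) and [A7], $\Psi(0)=O^*(a)$.

*Step 2: the score at a fixed point.* Let $y$ be nonrandom with $\|y\|=O(a)$, and put
$$g_y=\pi^{-1}wz\big[I\{Y\le z^\top(c_n+y)\}-I\{Y\le z^\top c_n\}\big].$$
When $z\ne0$, both thresholds are within $O(a)$ of $Q(X)$. By (6) and [A3],
$$Pg_y=\Sigma_ny+O(a^2),\qquad P|g_y|=O(a),\qquad |g_y|=O(\delta^{-p}).$$
Apply (15) with $\sigma^2=O(a\delta^{-p})$. Since $\gamma\le a^2$, we get $P_ng_y=\Sigma_ny+O^*((\gamma a)^{1/2}+a^2)$ and $P_n|g_y|=O^*(a)$.

To pass from $P_ng_y$ to $\Psi(y)-\Psi(0)$, multiply the $i$th term by $(\hat w_i/w_i)(n\pi/N_n)=1+O^*(r+a)$. Hence
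$$\Psi(y)=\Psi(0)+\Sigma_ny+O^*(\epsilon),\qquad \epsilon=(\gamma a)^{1/2}+a^2+ar. \tag{22}$$
Note that $1/n=o(\epsilon)$ and $\epsilon=o(a)$.

*Step 3: locating the minimizer.* Let $V=-\Sigma_n^{-1}\Psi(0)$, and fix $\nu$. By Step 1 there is an $M_0$ such that $\|V\|\le M_0a$ with probability $1-O(n^{-\nu})$. Let $\mathcal Y$ consist of the points $y$ with coordinates in $n^{-1}\mathbb Z$ and $\|y\|\le2M_0a$. This set has polynomially many points. So by (22) there is an $M_1$ such that, with probability $1-O(n^{-\nu})$,
$$\|\Psi(y)-\Sigma_n(y-V)\|\le M_1\epsilon\qquad\text{for all }y\in\mathcal Y.$$

Work on these events. Choose a unit vector $v$ with $\hat y-V=\|\hat y-V\|v$. Put $\lambda=4M_1\epsilon$, and let $y$ be a lattice point nearest to $V+\lambda\Sigma_n^{-1}v$. Then $\|y-V\|=O(\epsilon)$, so $y\in\mathcal Y$, and
$$\|\Psi(y)-\lambda v\|\le M_1\epsilon+O(1/n)\le\lambda/2.$$
The subgradient inequality now gives
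$$0\ge\Phi(\hat y)-\Phi(y)\ge\Psi(y)^\top(\hat y-V)-\Psi(y)^\top(y-V)\ge\frac\lambda2\|\hat y-V\|-\frac{3\lambda}2\|y-V\|.$$
Thus $\|\hat y-V\|\le3\|y-V\|=O(\epsilon)$, which is (9). As $V=O^*(a)$, the rate follows too. $\blacksquare$

**Proof of Theorem 4.3.** Let $K(\zeta,\zeta')=\ell_X(X')\xi(\zeta';Y,X)$. By (6), $\bar K=-\tilde Q(x,\cdot)/\pi$. The same identity holds for $\bar K^\circ$ when $\xi^\circ$ replaces $\xi$ in (10). Substituting (21) into (9), and using $ar=O(a^2+\eta)$, proves version (i) of (12).

The difference $K-K^\circ$ is $\ell_X(X')q_{Y,X}(X')$. Since $q_{t,u}(u)=0$, the polynomial factor is $O(h)$ where $\ell_X(X')\neq0$. By (18), $P(K-K^\circ)(\zeta,\cdot)=0$. Applying (20) to $(K-K^\circ)/h$ gives $P_n\bar K-P_n\bar K^\circ=O^*(h\gamma^{1/2})$, which proves (12).

Under (13) we have $a=O(\gamma^{1/2})$ and $h=O(\gamma^{1/4})$, the latter being needed only for the term $ha$. So every term in (12) is $O(\gamma^{3/4})$, and (14) follows.

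For (ii), let $\ell_u'=e_1^\top\{f(u)\Sigma(A_1)\}^{-1}B_u$. If $x$ is interior and $|u-x|\le\delta$, then $\Omega(u)=f(u)\Sigma(A_1)+O(h)$, so $|\ell'_u-\ell_u|\le Mh|B_u|$. Write $\xi=\xi^\circ+q$ with $q=q_{t,u}$, and let $K^*(v)=e_1^\top\Sigma(A_1)^{-1}v(A_1)\tilde K(v)$. By (18),
$$P[(\ell_u'-\ell_u)\xi]=O(h^{1+s})+\frac1{f(u)}\int K^*(v)\,q(u+hv)f(u+hv)\,dv.$$
Since $q(u+hv)=O(h)$, replacing $f$ by its Taylor polynomial costs $O(h^{1+s_1})$. The resulting polynomial in $hv$ has no constant term, and $K^*$ annihilates its terms of degrees $1,\dots,\kappa_1$. The integral is therefore $O(h^{1+\min(\kappa_1,s_1)})$.

Apply (20) to the kernel $(\ell'-\ell)\xi/h$. It shows that using $\ell'$ in place of $\ell$ changes (11) by $O^*(ha+h^{1+\min(\kappa_1,s_1)})$. $\blacksquare$
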